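\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\adj}{\operatorname{adj}}
\numberwithin{equation}{section}

\title[Bow Closures and Identifiability]{Bow Closures and the Identifiability of Effects in Acyclic Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Most graphical methods for identifying linear structural equation models, including the ancestor decomposition of Drton and Weihs, give no conclusion when they fail. We present a cubic-time criterion for direct and total effects in acyclic mixed graphs and prove two converses. An effect that passes the criterion is a rational function of the covariance matrix on an explicit neighborhood of independence. In every acyclic mixed graph, an effect that fails is unidentified at covariance matrices arbitrarily close to the identity, provided the variables are vectors of sufficiently large dimension. For scalar variables, the criterion is necessary and sufficient for generic identifiability in a class of graphs that contains all bow-free graphs and all graphs in which every two vertices are adjacent. We characterize this class by the dimension of the model, and deduce which graphs with one bow are generically finite-to-one. Finally, we answer a question of Drton and Weihs: deciding whether the half-trek criterion succeeds when combined with Tian's decomposition over all ancestral subsets is NP-complete.
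\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear structural equation model} describes each coordinate of a random vector $X=(X_1,\dots,X_n)^T$ as a linear function of the other coordinates plus an error. Omitting intercepts,
\[
X=\Lambda^TX+\epsilon,
\]
where $\Lambda=(\lambda_{uv})$ and $\epsilon$ is a centered normal vector with positive definite covariance matrix $\Omega=(\omega_{uv})$. The covariance matrix of $X$ is then
\begin{equation}\label{eq:sigma}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
A mixed graph records which parameters may be nonzero, with an edge $u\to v$ for $\lambda_{uv}$ and an edge $u\bi v$ for $\omega_{uv}$. Two vertices joined by edges of both kinds form a \emph{bow}. All graphs in this paper are acyclic.

The identifiability problem asks which causal effects are determined by $\Sigma$. \citet{dfs} characterized the graphs in which $(\Lambda,\Omega)$ is determined at every parameter value. For generic parameter values there are many sufficient conditions. \citet{dw} strengthened the half-trek criterion (HTC) of \citet{htc} by passing to ancestral subsets of vertices before applying the decomposition of \citet{tian05}. Further criteria are due to \citet{chen}, \citet{weihs} and \citet{kumor19,kumor20}. None of these is necessary, and the general decision procedure of \citet{dorfler} takes exponential time. Complete graphical answers are known for bow-free graphs \citep{bp}, for graphs in which the later siblings of each vertex are pairwise siblings \citep{tian09}, and for graphs whose directed part is a rooted tree \citep{zander}, where a randomized algorithm had been found by \citet{gupta}.

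Ancestor decomposition works by discarding vertices that cannot obstruct identification at a vertex $v$. We proceed in the opposite direction. Starting from $v$, we repeatedly merge along bows and obtain a set $K(v)$, the \emph{bow closure} of $v$. The closures are computed in time $\cO(n^3)$ and yield a criterion for direct and total effects. Our results are as follows.

\begin{enumerate}[(1)]
\item In every acyclic mixed graph, an effect passes the criterion if and only if it is identified at all sufficiently weakly correlated distributions of the model, whatever the common dimension of the variables (Theorem~\ref{thm:near}). Instrumental variable formulas break down arbitrarily close to independence. The theorem determines the effects for which no other method can avoid this in all dimensions.
\item For scalar variables, the criterion is necessary and sufficient for generic identifiability in all \emph{closed} graphs (Theorem~\ref{thm:generic}). These include the bow-free graphs and all graphs in which every two vertices are adjacent, with no bound on the number of bows or parents.
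\item A graph is closed exactly when its bows add nothing to the dimension of the model (Theorem~\ref{thm:dim}). Hence a graph with one bow is generically finite-to-one if and only if it is not closed (Corollary~\ref{cor:onebow}).
\item \citet{dw} asked whether their method can take all ancestral subsets into account in polynomial time. The resulting decision problem is NP-complete (Theorem~\ref{thm:np}).
\end{enumerate}

We do not decide generic identifiability in arbitrary graphs. The necessity in (1) uses vector-valued variables, and (3) concerns finiteness rather than uniqueness.

Section~\ref{sec:pre} fixes notation and reviews earlier work. Section~\ref{sec:closure} introduces bow closures and proves that the criterion is sufficient. The converses, which are the main contribution, are in Section~\ref{sec:complete}. Section~\ref{sec:np} treats the search over ancestral subsets, and Section~\ref{sec:conclusion} concludes.

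\section{Preliminaries}\label{sec:pre}

\subsection{Mixed Graphs}

Let $G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,n\}$ with directed edges $D$, bidirected edges $B$ and no loops. We label the vertices so that $u\to v$ implies $u<v$. If $u\to v$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. If $u\bi v$, the two are \emph{siblings}. We write $pa(v)$ and $sib(v)$ for the parents and siblings of $v$, and $An(v)$ for the set of vertices with a directed path to $v$, including $v$. A set is \emph{ancestral} if it contains the parents of its members. Two vertices are \emph{adjacent} if some edge joins them, and $\adj(G)$ is the number of adjacent pairs.

The parameter space $\Theta(G)$ consists of the pairs $\theta=(\Lambda,\Omega)$ in which $\Lambda$ is supported on $D$ and $\Omega$ is positive definite with off-diagonal entries supported on $B$. Let $\phi$ be the map in \eqref{eq:sigma} and let $\cM(G)=\phi(\Theta(G))$. The dimension of $\cM(G)$ is the maximal rank of the differential $d\phi$. The graph is \emph{generically finite-to-one} if this rank equals $\dim\Theta(G)$, and \emph{generically infinite-to-one} otherwise. We write $e_v$ for the standard basis vectors and $\|\cdot\|$ for the spectral norm.

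An \emph{effect} is either a direct effect $\lambda_{pv}$ with $p\to v$, or a total effect $\tau_{ab}=[(I-\Lambda)^{-1}]_{ab}$ with $a\neq b$. Let $\rho(\Sigma)$ be the norm of the matrix that has the absolute correlations of $\Sigma$ off the diagonal and zeros on it.

\begin{defn}
An effect is \emph{generically identifiable} if it is constant on the fiber $\phi^{-1}(\phi(\theta))$ for all $\theta$ outside a proper algebraic subset of $\Theta(G)$. It is \emph{identifiable near independence} if there is an $\eta>0$ such that it is constant on $\phi^{-1}(\Sigma)$ for every $\Sigma\in\cM(G)$ with $\rho(\Sigma)<\eta$.
\end{defn}

The second notion restricts only the observable correlations. The parameters in a fiber may be arbitrarily large. Put
\[
\cU=\{\Sigma \text{ positive definite}:\rho(\Sigma)<1/8\},
\]
and call a function of $\Sigma$ \emph{regular} if it is a ratio of polynomials whose denominator has no zero in $\cU$.

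Variables with values in $\R^d$ are described by the mixed graph $G^{(d)}$ on $V\times\{1,\dots,d\}$. It has the edge $(u,i)\to(v,j)$ whenever $u\to v$. Distinct vertices $(u,i)$ and $(v,j)$ are siblings whenever $u\bi v$ or $u=v$. Thus $G^{(1)}=G$. An effect of $G$ becomes a $d\times d$ matrix of effects of $G^{(d)}$, which we call its \emph{copies}. Permuting the copies of a vertex is an automorphism of $G^{(d)}$, so all copies of an effect have the same identifiability properties.

\subsection{Prior Work and Bow-Free Graphs}

A \emph{half-trek} from $y$ to $p$ is a directed path from $y$ to $p$, or an edge $y\bi u$ followed by a directed path from $u$ to $p$. The directed path may have length zero, and its vertices form the \emph{right side} of the half-trek. Let $htr(v)$ be the set of vertices outside $\{v\}\cup sib(v)$ that are reached by a half-trek from $v$. A set $Y$ \emph{satisfies the HTC} for $v$ if it avoids $\{v\}\cup sib(v)$ and is matched bijectively to $pa(v)$ by half-treks with disjoint right sides. The edges into $v$ are then generically identifiable, provided the edges into $Y\cap htr(v)$ are \citep{htc}.

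The \emph{districts} of $G$ are the connected components of $(V,B)$. The \emph{mixed component} of a district consists of the district, its parents, and all edges with an arrowhead in the district. A graph is generically infinite-to-one if and only if one of its mixed components is \citep{tian05,htc}.

\citet{bp} proved that bow-free graphs are generically identifiable. We need a quantitative form of their theorem. Related stability bounds were obtained by \citet{slg}.

\begin{lem}\label{lem:bowfree}
Let $H$ be bow-free. There is a matrix $\Lambda(\Sigma)$ of regular functions, supported on the directed edges of $H$, such that the map
\[
\psi_H(\Sigma)=\bigl(\Lambda(\Sigma),\ (I-\Lambda(\Sigma))^T\,\Sigma\,(I-\Lambda(\Sigma))\bigr)
\]
satisfies $\psi_H(\phi(\theta))=\theta$ whenever $\theta\in\Theta(H)$ and $\phi(\theta)\in\cU$.
\end{lem}

\begin{proof}
Since no parent of $v$ is a sibling of $v$, every point in the fiber over $\Sigma$ satisfies
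\begin{equation}\label{eq:system}
[(I-\Lambda)^T\Sigma(I-\Lambda)]_{pv}=0,\qquad p\in pa(v).
\end{equation}
Given the earlier columns of $\Lambda$, this is a square linear system for column $v$. By Cramer's rule, it suffices to show that these systems are successively nonsingular for every $\Sigma\in\cU$.

After rescaling the variables, $\Sigma=I+E$ where $E$ has zero diagonal. Let $A=|E|$, taken entrywise. Starting from zero, iterate $Y\mapsto Y^2+(I+Y)A(I+Y)$. The iterates are symmetric, increase entrywise, and have norm at most $1/3$, because $(1/3)^2+(4/3)^2/8=1/3$. They converge to a fixed point $Y$.

Suppose that $|\Lambda|\le Y$ entrywise in the columns before $v$. The system \eqref{eq:system} can be written as
\[
\lambda_{pv}=[\Lambda^T\Lambda+(I-\Lambda)^TE(I-\Lambda)]_{pv},\qquad p\in pa(v).
\]
The right side is an affine function of column $v$. Its linear part is bounded entrywise by a submatrix of $Y+(I+Y)A$ and so has norm at most $1/2$. The system is therefore nonsingular. This contraction maps the box $\{|\lambda_{pv}|\le Y_{pv}\}$ into itself, so the solution lies in the box and the induction continues.
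\end{proof}

\section{Bow Closures}\label{sec:closure}

Two sets of vertices \emph{touch} if they intersect or a bidirected edge joins them. Errors indexed by sets that do not touch are uncorrelated.

\begin{defn}
The \emph{bow closures} are defined recursively. The set $K(v)$ is the smallest subset of $An(v)$ that contains $v$ and has the following property: if $u$ has a child in $K(v)$ and $K(u)$ touches $K(v)$, then $K(u)\subset K(v)$.
\end{defn}

\begin{algorithm}[t]
\caption{Computing the bow closures.}\label{alg:closure}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an acyclic mixed graph on $1,\dots,n$, in topological order
\FOR{$v=1,\dots,n$}
\STATE $K\gets\{v\}$
\WHILE{some $u\notin K$ has a child in $K$ and $K(u)$ touches $K$}
\STATE $K\gets K\cup K(u)$
\ENDWHILE
\STATE $K(v)\gets K$
\ENDFOR
\STATE \textbf{Output:} $K(1),\dots,K(n)$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:basic}
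Algorithm~\ref{alg:closure} computes the bow closures in time $\cO(n^3)$. Moreover,
\begin{enumerate}[(i)]
\item every $u\in K(v)\setminus\{v\}$ has a child in $K(v)$,
\item $K(v)$ is connected by the bidirected edges within it, and
\item $u\in K(v)$ implies $K(u)\subset K(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
By induction, (i) and (ii), as well as (iii) for $u\neq v$, hold for the current set $K$ throughout the loop. Every enlargement is forced by the definition. At termination, the defining property holds for $u\notin K$ by the loop condition and for $u\in K$ by (iii).

For the running time, keep two flags for each $u$. When a vertex enters $K$, set the first flag of its parents. When a vertex $s$ first belongs to $K$ or has a sibling in $K$, set the second flag of every $u$ with $s\in K(u)$. Each such event, and each union, takes time $\cO(n)$. There are $\cO(n)$ of them for each $v$.
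\end{proof}

To compare with ancestor decomposition, start from $V$ and alternately restrict to the ancestors of $v$ and to the district of $v$. The process stops at the \emph{largest} set containing $v$ with properties (i) and (ii), known as the reachable closure of $v$ \citep{ser}. It contains $K(v)$ and may be much larger. The next construction is modeled on the maximal arid projection of \citet{ser}, with bow closures in place of reachable closures.

\begin{defn}
The \emph{hull} $\hat G$ is the mixed graph on $V$ in which
\begin{align*}
p\to v &\iff p\notin K(v)\text{ and $p$ has a child in }K(v),\\
u\bi v &\iff u\neq v\text{ and $K(u)$ touches }K(v),
\end{align*}
where the right sides refer to $G$. We call $G$ \emph{closed} if $G$ and $\hat G$ have the same adjacent pairs.
\end{defn}

The hull is bow-free by the definition of $K(v)$, and ancestors in $\hat G$ are ancestors in $G$. Vertices that are adjacent in $G$ are adjacent in $\hat G$. Hence $G$ is closed if every two of its vertices are adjacent. A bow-free graph equals its hull and is also closed.

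\begin{defn}
The direct effect $\lambda_{pv}$ \emph{passes} the bow closure criterion if $p\notin K(v)$ and $v$ is the only child of $p$ in $K(v)$. The total effect $\tau_{ab}$ \emph{passes} if $a\notin K(c)$ for all $c\in An(b)\setminus\{a\}$. An effect that does not pass \emph{fails}.
\end{defn}

\begin{thm}\label{thm:sufficient}
We have $\cM(G)\subset\cM(\hat G)$. If an effect $f$ passes, then there is a regular function $F$ with $f(\theta)=F(\phi(\theta))$ whenever $\phi(\theta)\in\cU$. In particular, $f$ is identifiable near independence and generically identifiable.
\end{thm}

\begin{proof}
For $u\in K(v)$, let $m_{uv}$ be the total effect of $u$ on $v$ along directed paths inside $K(v)$, with $m_{vv}=1$. Solving the structural equations indexed by $K(v)$ gives
\[
X_v=\sum_{p\notin K(v)}\hat\lambda_{pv}X_p+\hat\epsilon_v,\qquad
\hat\lambda_{pv}=\sum_{c\in K(v)}\lambda_{pc}m_{cv},\qquad
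\hat\epsilon_v=\sum_{u\in K(v)}m_{uv}\epsilon_u .
\]
The vector $\hat\epsilon$ is a unitriangular transform of $\epsilon$, and $\hat\epsilon_u$ and $\hat\epsilon_v$ are uncorrelated unless $K(u)$ touches $K(v)$. These equations therefore define a point of $\Theta(\hat G)$ with the same covariance matrix. By Lemma~\ref{lem:bowfree}, its direct effects $\hat\lambda_{pv}$ and total effects $\hat\tau_{ab}$ are regular functions of $\Sigma$.

If $\lambda_{pv}$ passes, then $\lambda_{pv}=\hat\lambda_{pv}$. Comparing coefficients of $\epsilon_a$ in $X_b=\sum_{c\in An(b)}\hat\tau_{cb}\hat\epsilon_c$, where $\hat\tau_{bb}=1$, gives
\[
\tau_{ab}=\sum_{c\in An(b):\ a\in K(c)}m_{ac}\hat\tau_{cb}.
\]
This equals $\hat\tau_{ab}$ if $\tau_{ab}$ passes.

Finally, write $F=F_1/F_2$ with polynomials $F_1$ and $F_2$. The identity $f\cdot(F_2\circ\phi)=F_1\circ\phi$ holds on a nonempty open set and hence on all of $\Theta(G)$. So $f$ is constant on every fiber with $F_2(\Sigma)\neq0$.
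\end{proof}

The use of the residuals $\hat\epsilon_v$ as instruments is in the spirit of the auxiliary variable methods of \citet{kumor19,kumor20}.

\begin{exmp}\label{ex:six}
Let $G$ consist of the path $1\to2\to\dots\to6$, the edges
\[
3\to5,\quad 3\to6,\quad 1\bi3,\quad 4\bi5,\quad 4\bi6,
\]
and the edges $i\bi j$ for $i\in\{1,2\}$ and $j\in\{4,5,6\}$. There is a single district and $An(6)=V$, so ancestor decomposition removes nothing at vertex $6$. The only closures that are not singletons are $K(5)=\{4,5\}$ and $K(6)=\{4,5,6\}$. Thus
\[
\tau_{36}=\lambda_{36}+\lambda_{35}\lambda_{56}+\lambda_{34}\lambda_{45}\lambda_{56}
\]
passes, while $\lambda_{35}$, $\lambda_{36}$, $\lambda_{45}$ and $\lambda_{56}$ fail. Every two vertices are adjacent, so Theorem~\ref{thm:generic} will show that none of these four coefficients is generically identifiable.
\end{exmp}

\section{Completeness}\label{sec:complete}

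Both converses rest on one construction. It produces fibers that contain a curve and lie over covariance matrices arbitrarily close to $I$.

\subsection{Knots and Defects}

A \emph{defect} of $\theta=(\Lambda,\Omega)$ at $v$ is a vector $\xi\in\R^V$ with $\xi_v=0$ such that $(I-\Lambda)\xi$ is supported in $pa(v)$ and $\Omega\xi$ is supported in $sib(v)$. Such vectors witness a failure of the rank condition used by \citet{dfs}. For $z\in\R$, define $\theta^z=(\Lambda^z,\Omega^z)$ by
\begin{equation}\label{eq:shift}
I-\Lambda^z=(I-\Lambda)(I-z\xi e_v^T),\qquad
\Omega^z=(I-z\xi e_v^T)^T\,\Omega\,(I-z\xi e_v^T).
\end{equation}
These formulas preserve \eqref{eq:sigma} for any $\xi$ with $\xi_v=0$. They add $z(I-\Lambda)\xi$ to column $v$ of $\Lambda$, and they subtract $z(\Omega\xi)_w$ from $\omega_{wv}$ for $w\neq v$. Hence $\theta^z\in\Theta(G)$ if $\xi$ is a defect. Let $T_a$ be row $a$ of $(I-\Lambda)^{-1}$, written as a column. Then
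\begin{equation}\label{eq:rows}
T_a^z=T_a+z\xi_aT_v .
\end{equation}

\begin{defn}
A singleton $\{v\}$ is a \emph{knot} with root $v$. Suppose that $C_1$ and $C_2$ are \emph{disjoint} knots with roots $v$ and $u$, that $u$ has a child in $C_1$, and that a bidirected edge joins $C_1$ and $C_2$. Then $C_1\cup C_2$ is a knot with root $v$.
\end{defn}

By induction, every knot with root $v$ is contained in $K(v)$. We say that $\theta$ \emph{lives on} $C\subset V$ if $\Lambda$ and $\Omega-I$ vanish outside $C\times C$.

\begin{lem}\label{lem:key}
Let $C$ be a knot with root $v$, and let $\eta>0$.
\begin{enumerate}[(i)]
\item Some $\theta\in\Theta(G)$ lives on $C\setminus\{v\}$, satisfies $\|\phi(\theta)-I\|<\eta$, and has a defect at $v$ with support exactly $C\setminus\{v\}$.
\item For every $s\in C$, some $\theta\in\Theta(G)$ lives on $C$, satisfies $\|\phi(\theta)-I\|<\eta$, and is such that $\zeta=(I-\Lambda)^{-1}e_v$ has support exactly $C$ and $\Omega\zeta$ is a multiple of $e_s$.
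\end{enumerate}
\end{lem}

\begin{proof}
We first show that (i) implies (ii) for the same knot. Take $\theta$ and $\xi$ from (i). Note that $\Lambda e_v=0$ and $\Omega e_v=e_v$, and that $(I-\Lambda)\xi$ and $\Omega\xi$ are supported in $C\setminus\{v\}$. If $s=v$, use $\theta^1$. It has $\zeta=e_v+\xi$ and $\Omega^1\zeta=e_v$.

If $s\neq v$, choose a small $\gamma\neq0$ and put
\[
\tilde\Omega=\Omega+\gamma(e_se_v^T+e_ve_s^T)+\gamma^2e_se_s^T,\qquad z=1/(\gamma\xi_s).
\]
Apply \eqref{eq:shift} to $(\Lambda,\tilde\Omega)$. For $w\neq v$, the two terms involving $\gamma$ cancel in
\[
\tilde\omega^z_{wv}=\tilde\omega_{wv}-z(\tilde\Omega\xi)_w=-z(\Omega\xi)_w .
\]
So the result lies in $\Theta(G)$, even if $s$ is not a sibling of $v$, and it lives on $C$. It has $\zeta=e_v+z\xi$ and
\[
\tilde\Omega^z\zeta=(I-ze_v\xi^T)\tilde\Omega e_v=(I-ze_v\xi^T)(e_v+\gamma e_s)=\gamma e_s .
\]
Its covariance matrix is $(I-\Lambda)^{-T}\tilde\Omega(I-\Lambda)^{-1}$, which tends to $\phi(\theta)$ as $\gamma\to0$. This gives (ii).

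We now prove (i) by induction on $|C|$. For $C=\{v\}$, take $\theta=(0,I)$ and $\xi=0$. Otherwise $C=C_1\cup C_2$, where $C_2$ has root $u$ and there are edges $u\to c$ and $s\bi c'$ with $c,c'\in C_1$ and $s\in C_2$. Apply (i) to $C_1$, obtaining a defect $\xi'$. Apply (ii) to $C_2$ and $s$, obtaining $\zeta$ with $\Omega\zeta=\beta e_s$. The two parameter points live on disjoint sets. Combining them gives a point $\theta$ with block diagonal covariance matrix and $\|\phi(\theta)-I\|<\eta$. For $\kappa\neq0$, the vector $\xi=\xi'+\kappa\zeta$ has support $C\setminus\{v\}$, and
\[
(I-\Lambda)\xi=(I-\Lambda)\xi'+\kappa e_u,\qquad
\Omega\xi=\Omega\xi'+\kappa\beta e_s .
\]

If $c=v$, the term $\kappa e_u$ is permitted because $u\in pa(v)$. If $c\neq v$, remove it by setting $\lambda_{uc}=\kappa/\xi_c$. If $c'=v$, the term $\kappa\beta e_s$ is permitted because $s\in sib(v)$. If $c'\neq v$, remove it by setting $\omega_{sc'}=\omega_{c's}=-\kappa\beta/\xi_{c'}$, and add $\kappa\beta\xi_s/\xi_{c'}^2$ to $\omega_{c'c'}$ so that $(\Omega\xi)_{c'}$ is unchanged.

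Now $\xi$ is a defect. All modifications tend to zero with $\kappa$. For small $\kappa$, the matrix $\Omega$ therefore remains positive definite and the covariance matrix remains within $\eta$ of $I$.
\end{proof}

\begin{prop}\label{prop:unidentified}
Let $C$ be a knot with root $v$. Let $f$ be either
\begin{enumerate}[(i)]
\item a total effect $\tau_{ab}$ with $a\in C\setminus\{v\}$ and $v\in An(b)$, or
\item a direct effect $\lambda_{pv}$ such that $p\in C$ or $p$ has a child in $C\setminus\{v\}$.
\end{enumerate}
Then there are $\Sigma\in\cM(G)$ arbitrarily close to $I$ such that $f$ takes every real value on $\phi^{-1}(\Sigma)$.
\end{prop}

\begin{proof}
Take $\theta$ and $\xi$ from Lemma~\ref{lem:key}(i). In case (i), give small nonzero coefficients to the edges of one directed path from $v$ to $b$. Their heads lie outside $C$, so $\xi$ remains a defect. Now $(T_v)_b\neq0$, and by \eqref{eq:rows} the function $z\mapsto f(\theta^z)$ is affine and nonconstant.

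In case (ii), this function is affine with slope $x_p=\xi_p-\sum_c\lambda_{pc}\xi_c$. Suppose that $x_p=0$. Then $p$ has a child $c\in C\setminus\{v\}$, either by assumption or because $\xi_p\neq0$. A small change of $\lambda_{pc}$ makes $x_p$ nonzero and alters no other entry of $(I-\Lambda)\xi$. Since $p\in pa(v)$, the vector $\xi$ is still a defect.
\end{proof}

\subsection{Identifiability near Independence}

Algorithm~\ref{alg:closure} may merge overlapping sets, whereas knots are built from disjoint ones. With vector-valued variables the difference disappears.

\begin{thm}\label{thm:near}
Let $G$ be an acyclic mixed graph on $n$ vertices, and let $f$ be an effect. The following are equivalent.
\begin{enumerate}[(i)]
\item The effect $f$ passes the bow closure criterion.
\item For every $d\geq1$, each copy of $f$ in $G^{(d)}$ agrees with a regular function of $\Sigma$ at all parameter values with $\rho(\Sigma)<1/8$.
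\item For some $d\geq2^{n-1}$, the copies of $f$ in $G^{(d)}$ are identifiable near independence.
\end{enumerate}
If $f$ fails and $d\geq 2^{n-1}$, then each copy takes every real value on fibers over covariance matrices arbitrarily close to $I$.
\end{thm}

\begin{proof}
Let $\pi(v,i)=v$. This map sends directed edges to directed edges and touching sets to touching sets. By induction along Algorithm~\ref{alg:closure}, it sends the bow closure of $(v,i)$ into $K(v)$. That closure contains no other copy of $v$, since it consists of ancestors of $(v,i)$. Hence the copies of a passing effect pass in $G^{(d)}$, and (i) implies (ii) by Theorem~\ref{thm:sufficient}. Clearly (ii) implies (iii). It remains to prove the last assertion.

We claim that for each $v$ there is a knot $C_v$ of $G^{(d)}$, rooted at a copy of $v$, with $\pi(C_v)=K(v)$ and $|C_v|\le2^{v-1}$. Assume this for all $u<v$. Follow Algorithm~\ref{alg:closure} for $v$, maintaining a knot $C$ with $\pi(C)=K$. When $K(u)$ is merged, permute copies so that $C_u$ becomes disjoint from $C$. There is room to do so, because each $u$ is merged at most once and
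\[
1+\sum_{u<v}2^{u-1}=2^{v-1}\le d .
\]
The root of $C_u$ has a child in $C$. If a bidirected edge joins $K(u)$ and $K$, then one joins $C_u$ and $C$. If $K(u)$ and $K$ share a vertex, then $C_u$ and $C$ contain distinct copies of it, and these are siblings. In either case $C\cup C_u$ is a knot, which proves the claim.

If $\lambda_{pv}$ fails, apply Proposition~\ref{prop:unidentified}(ii) to $C_v$. If $\tau_{ab}$ fails, then $a\in K(c)$ for some $c\in An(b)\setminus\{a\}$, and we apply Proposition~\ref{prop:unidentified}(i) to $C_c$. This proves the assertion for one copy of $f$, and by symmetry for all.
\end{proof}

The theorem exhibits a gap. Either an effect is identified throughout the region $\rho<1/8$ in every dimension, or in large dimensions no positive bound on $\rho$ suffices.

\subsection{Generic Identifiability}

We return to scalar variables. Let $U(v)\subset K(v)$ be the union of all knots of $G$ with root $v$.

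\begin{lem}\label{lem:closed}
The graph $G$ is closed if and only if
\begin{equation}\label{eq:star}
\text{for all $v$, every $u\neq v$ with a child or sibling in $U(v)$ is adjacent to $v$.}
\end{equation}
In this case $U(v)=K(v)$ for all $v$.
\end{lem}

\begin{proof}
A vertex $u\neq v$ with a child or sibling in $K(v)$ is adjacent to $v$ in $\hat G$. So closed graphs satisfy \eqref{eq:star}.

Conversely, assume \eqref{eq:star}. Fix $v$, write $U=U(v)$, and suppose that $U(u)=K(u)$ for all $u<v$. The definition of knots gives three rules.
\begin{enumerate}[(a)]
\item If $u\to v$ and $u$ has a sibling in $U$, then $u\in U$.
\item If $u\bi v$ and $u$ has a child in $U$, then $u\in U$.
\item If $u\to v$ and $K(u)$ contains a sibling of $v$, then $u\in U$.
\end{enumerate}
For (a) and (b), take a knot containing the sibling or child, and add $\{u\}$ if it is missing. For (c), join $\{v\}$ to a knot with root $u$ that contains the sibling.

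Next we show:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item If $u<v$ and $K(u)$ touches $U$, then $K(u)$ contains a sibling of $v$ or $K(u)\subset U$.
\end{enumerate}
Suppose that $K(u)$ contains no sibling of $v$. By \eqref{eq:star}, any $w\in K(u)$ with a sibling in $U$ is adjacent to $v$. Since $w<v$, it is a parent of $v$, and $w\in U$ by (a). Thus $K(u)$ meets $U$, and Lemma~\ref{lem:basic}(ii) gives $K(u)\subset U$.

We deduce:
\begin{enumerate}[(a)]
\setcounter{enumi}{4}
\item If $u$ has a child in $U$ and $K(u)$ touches $U$, then $u\in U$.
\end{enumerate}
Indeed, $u<v$, and $u$ is adjacent to $v$ by \eqref{eq:star}. If $u\bi v$, use (b). If $u\to v$, use (d) and (c).

Now $K(u)\subset U$ for all $u\in U$, by induction on $u$. To see this, follow the computation of $K(u)$, which starts from $\{u\}\subset U$. When a set $K(u')$ is merged, (e) gives $u'\in U$, and $K(u')\subset U$ because $u'<u$. Taking $u=v$ proves that $U(v)=K(v)$.

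It remains to check the edges of $\hat G$. If $u\to v$ in $\hat G$, then $u$ has a child in $U(v)$ and \eqref{eq:star} applies. If $u\bi v$ in $\hat G$ with $u<v$, we use (d). Either $v$ has a sibling in $U(u)$, or $u$ belongs to $U(v)$ and so has a child there. In both cases \eqref{eq:star} shows that $u$ and $v$ are adjacent in $G$.
\end{proof}

In the next two proofs, $G_0$ is the bow-free graph obtained from $G$ by deleting the bidirected edge of each bow. At $\theta_0=(0,I)$ we have $d\Sigma=d\Lambda+d\Lambda^T+d\Omega$. So for both $G$ and $G_0$, the rank of $d\phi$ at $\theta_0$ is $n+\adj(G)$. We use the constraints of a bow-free model near the identity matrix, whose good behavior was observed by \citet{vod} and exploited by \citet{vo}.

\begin{thm}\label{thm:dim}
Every acyclic mixed graph satisfies
\[
n+\adj(G)\ \le\ \dim\cM(G)\ \le\ n+\adj(\hat G).
\]
The first inequality is an equality if and only if $G$ is closed.
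\end{thm}

\begin{proof}
The lower bound is the rank at $\theta_0$, and the upper bound follows from $\cM(G)\subset\cM(\hat G)$. They agree if $G$ is closed.

Suppose that $G$ is not closed but $\dim\cM(G)=n+\adj(G)$. By Lemma~\ref{lem:closed}, there are a knot $C$ with root $v$ and a vertex $u\neq v$, not adjacent to $v$, that has a child or sibling $c\in C$. Necessarily $c\neq v$.

Let $g(\Sigma)$ be the $(u,v)$ entry of the second component of $\psi_{G_0}(\Sigma)$. This regular function vanishes on $\cM(G_0)\cap\cU$, which is the image of a nonempty open subset of $\Theta(G_0)$. So its numerator vanishes on $\cM(G_0)$. The Zariski closures of $\cM(G_0)\subset\cM(G)$ are irreducible and have the same dimension, so they coincide. Hence $g$ vanishes on $\cM(G)\cap\cU$.

Since $u$ and $v$ are not adjacent, the differential of $g$ at $I$ is $d\sigma_{uv}$. Writing $E_{uv}=e_ue_v^T+e_ve_u^T$, we conclude that
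\begin{equation}\label{eq:gradient}
dg_\Sigma(E_{uv})\neq0\quad\text{for all $\Sigma$ sufficiently close to $I$.}
\end{equation}

Take $\theta$ and $\xi$ from Lemma~\ref{lem:key}(i), with $\Sigma=\phi(\theta)\in\cU$ satisfying \eqref{eq:gradient}. Here $T_v=e_v$, so $T_w^z=T_w+z\xi_we_v$. Every $\theta^z$ maps to $\Sigma$. Therefore $dg_\Sigma$ annihilates each partial derivative of $\phi$ at $\theta^z$. These derivatives are polynomials in $z$, so $dg_\Sigma$ also annihilates their coefficients.

Suppose that $u\in C$. For $w\in C\setminus\{v\}$, the derivative with respect to $\omega_{ww}$ is $T_w^z(T_w^z)^T$. Its coefficient of $z$ is $\xi_w(T_we_v^T+e_vT_w^T)$, and $\xi_w\neq0$. These vectors $T_w$ span the coordinate subspace of $C\setminus\{v\}$, which contains $e_u$. Hence $dg_\Sigma(E_{uv})=0$.

Suppose instead that $u\notin C$. Then $T_u^z=\Sigma e_u=e_u$. The derivative with respect to $\omega_{uc}$ or $\lambda_{uc}$, whichever edge is present, is
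\[
T_u^z(T_c^z)^T+T_c^z(T_u^z)^T\qquad\text{or}\qquad \Sigma e_u(T_c^z)^T+T_c^z(\Sigma e_u)^T .
\]
In both, the coefficient of $z$ is $\xi_cE_{uv}$ with $\xi_c\neq0$. Again $dg_\Sigma(E_{uv})=0$. Both cases contradict \eqref{eq:gradient}.
\end{proof}

\begin{thm}\label{thm:generic}
Let $G$ be a closed acyclic mixed graph. An effect is generically identifiable if and only if it is identifiable near independence, and this holds if and only if it passes the bow closure criterion. An effect that fails takes infinitely many values on a generic fiber.
\end{thm}

\begin{proof}
Passing effects are covered by Theorem~\ref{thm:sufficient}. Let $f$ fail. Since $K(v)=U(v)$ for all $v$, Proposition~\ref{prop:unidentified} applies to some knot of $G$. So $f$ is not identifiable near independence.

By Theorem~\ref{thm:dim}, the maximal rank of $d\phi$ is $m=n+\adj(G)$. Suppose that the differential of $(\phi,f)$ also has rank at most $m$ everywhere. Near $\theta_0$, the map $\phi$ then has constant rank $m$, and $df$ vanishes on the kernel of $d\phi$. The constant rank theorem gives a neighborhood $W$ of $\theta_0$ such that $\phi(W)$ is an $m$-dimensional manifold and $f$ is constant on the fibers of $\phi|_W$.

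The restriction of $\phi$ to $W\cap\Theta(G_0)$ has rank $m$ at $\theta_0$, so its image contains a neighborhood of $I$ in $\phi(W)$. Thus every $\theta$ near $\theta_0$ has the same covariance matrix as a point of $W\cap\Theta(G_0)$. By Lemma~\ref{lem:bowfree}, that point is $\psi_{G_0}(\phi(\theta))$, and so
\[
f(\theta)=f\bigl(\psi_{G_0}(\phi(\theta))\bigr).
\]
This identity of rational functions extends to all $\theta$ with $\phi(\theta)\in\cU$. It makes $f$ identifiable near independence, a contradiction.

Consequently, at a generic point the differential of $(\phi,f)$ has rank $m+1$ and $d\phi$ has rank $m$. The fiber through such a point contains a curve on which $f$ is not constant.
\end{proof}

\begin{cor}\label{cor:onebow}
An acyclic mixed graph with exactly one bow is generically finite-to-one if and only if it is not closed. In such a graph, an effect takes infinitely many values on a generic fiber if and only if the graph is closed and the effect fails. A graph with at most one bow in each district is generically finite-to-one if and only if no mixed component containing a bow is closed.
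\end{cor}

\begin{proof}
With one bow, $\dim\Theta(G)=n+\adj(G)+1$. Apply Theorems~\ref{thm:dim} and~\ref{thm:generic}, and then Tian's decomposition.
\end{proof}

\begin{exmp}
Delete $3\to6$ from the graph of Example~\ref{ex:six}. The closures do not change and the hull still contains $3\to6$. The graph is thus no longer closed, and it is generically finite-to-one. Its ancestral subgraph on $\{1,\dots,5\}$ is closed, so determining $\lambda_{45}$ requires the descendant $6$.

Finiteness in Corollary~\ref{cor:onebow} cannot be replaced by uniqueness. The path $1\to2\to3\to4$ with $1\bi2$, $1\bi3$ and $1\bi4$ has one bow, and its generic fibers have two points \citep{zander}.
\end{exmp}

\section{Searching All Ancestral Subsets}\label{sec:np}

The algorithm of \citet{dw} tries two ancestral subsets each time it visits a vertex. Allowing all ancestral subsets leads to the following notion. For an ancestral set $A\ni v$, let $G_{A,v}$ be the mixed component of the district of $v$ in the subgraph induced by $A$.

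\begin{defn}
A vertex $v$ can be \emph{solved} if there are an ancestral set $A\ni v$ and a set $Y$ such that, in $G_{A,v}$, the set $Y$ satisfies the HTC for $v$ and every member of $Y\cap htr(v)$ has already been solved. The graph is \emph{ancestrally HTC-identifiable} if all its vertices can be solved in some order.
\end{defn}

\begin{thm}\label{thm:np}
Deciding whether an acyclic mixed graph is ancestrally HTC-identifiable is NP-complete.
\end{thm}

\begin{proof}
The order, the sets $A$ and the half-treks form a certificate. For hardness, consider an instance of 3-SAT with clauses $j=1,\dots,M$. Take a vertex for each of the two literals $a_i,\bar a_i$ of each variable, a vertex $p_j$ for each clause, and a vertex $y_{j\ell}$ for each literal $\ell$ of clause $j$. Add the vertices $v,w,s,p_0$ and a set $Q=\{q,r,z_1,z_2,z_3\}$. With $j\geq1$ and $k=1,2,3$, the directed edges are
\[
p_j,r,z_k\to v,\qquad q,s\to z_k,\qquad p_0,r\to w,\qquad \ell\to y_{j\ell}.
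\]
The bidirected edges are all pairs in $Q$, together with
\[
v\bi s,\qquad v\bi p_j\bi y_{j\ell},\qquad v\bi a_i\bi\bar a_i\bi r,\qquad v\bi p_0\bi w\bi q .
\]
Vertices without parents are solved with $Y=\varnothing$, and then $y_{j\ell}$ is solved with $Y=\{\ell\}$. Only $v$, $w$ and the $z_k$ remain.

\emph{Of these, $v$ must be solved first.} A half-trek to $p_0$ starts at $p_0$, $w$ or $v$. So solving $w$ requires $v\in Y$. Then $Q\subset A$, and $w\bi q\to z_1\to v$ is a half-trek in $G_{A,w}$. Hence $v$ precedes $w$. A half-trek to $q$ starts in $Q\cup\{w\}$. So solving $z_k$ requires $w\in Y$. Then $z_k\bi r\to w$ is a half-trek in $G_{A,z_k}$, and $w$ precedes $z_k$.

Once $v$ is solved, we may take $A=V$, solve $w$ with $Y=\{v,r\}$, and solve each $z_k$ with $Y=\{w,s\}$. It therefore suffices to show that $v$ can be solved before $w$ and the $z_k$ exactly when the formula is satisfiable.

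\emph{Suppose that $A$ and $Y$ solve $v$ at this stage.} Then $A$ contains $Q$ and $s$. Assume that $Q$ lies in the district of $v$ in $A$. A half-trek to some $z_k$ starts in $Q\cup\{s,v,w\}$. The vertices $s$ and $v$ cannot belong to $Y$. Neither can the unsolved vertices $z_k$ and $w$, because of the half-treks $v\bi s\to z_k$ and, if $w\in A$, $v\bi p_0\to w$. This leaves only $q$ and $r$ to be matched to three parents, which is impossible.

So $Q$, being a bidirected clique, lies outside the district. It follows that $A$ never contains both $a_i$ and $\bar a_i$. For each clause $j$, the half-trek to $p_j$ must start at some $y_{j\ell}\in A$, and then $\ell\in A$ because $A$ is ancestral. Making the literals in $A$ true satisfies the formula.

\emph{Suppose that the formula is satisfiable.} Fix a satisfying assignment and a true literal $\ell_j$ in each clause. Let $A$ consist of $An(v)$ and all $\ell_j$ and $y_{j\ell_j}$. This ancestral set contains neither $w$ nor a complementary pair of literals, so $Q$ lies outside the district of $v$. In $G_{A,v}$, no edge has an arrowhead at $r$ or any $z_k$, and these vertices are not in $htr(v)$. Together with the $y_{j\ell_j}$ they form a set $Y$ that solves $v$.
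\end{proof}

\begin{rem}
The theorem concerns the search over ancestral subsets. It does not rule out a stronger criterion that runs in polynomial time. In fact, every graph in the reduction is generically identifiable. Since $K(z_k)=\{q,z_k\}$, the effect $\lambda_{sz_k}$ passes. The variables $X_{z_k}-\lambda_{sz_k}X_s$, the variable $X_r$, and one error $\epsilon_{y_{j\ell}}$ for each clause are uncorrelated with $\epsilon_v$. Their matrix of covariances with the parents of $v$ is generically invertible, as one sees by setting all edge parameters to zero except those of the edges $p_j\bi y_{j\ell}$. This identifies the edges into $v$, and the HTC does the rest.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Bow closures determine which effects are identifiable near independence for variables of every dimension (Theorem~\ref{thm:near}), which effects are generically identifiable in closed graphs (Theorem~\ref{thm:generic}), and which graphs with one bow are generically finite-to-one (Corollary~\ref{cor:onebow}). They are computed in cubic time, whereas deciding what the HTC achieves over all ancestral subsets is NP-complete (Theorem~\ref{thm:np}).

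Two questions remain open. For scalar variables, we have shown that a failing effect is not identifiable near independence when the failure is witnessed by a knot, as it always is in closed graphs. We do not have the exact scalar criterion for other graphs, and we do not know how far the bound $2^{n-1}$ in Theorem~\ref{thm:near} can be lowered. It would also be valuable to determine which graphs with one bow have generic fibers consisting of a single point.

\end{document}
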